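# Kamp and Peled–Wilke Theorems for Asynchronous HyperLTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous HyperLTL (A-HLTL) relates several traces through a *trajectory*, which decides at each instant which traces advance. We determine which stutter-invariant specifications can be written in this way, assuming fair trajectories. A stutter-invariant relation on traces is definable by an LTL formula under an existential trajectory if and only if it is accepted by a multi-tape Büchi automaton that is aperiodic *on each tape separately*. Across tapes the automaton may count freely, because the order in which the traces move can store its state. It follows that every stutter-invariant A-HLTL sentence has a next-free equivalent with the same quantifier prefix and modality. With one more trace variable, next-free A-HLTL expresses every stutter-invariant hyperproperty given by trace quantifiers followed by a nondeterministic multi-tape Büchi automaton. In general this variable cannot be spared. Finally, for relations on terminating traces, definability is decidable when the relation is given by a deterministic automaton, and undecidable otherwise.

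## 1 Introduction

Hyperproperties compare several executions of a system, and HyperLTL [4] specifies them by reading the executions in lock step. Baumeister, Coenen, Bonakdarpour, Finkbeiner and Sánchez [1] introduced A-HLTL for executions that run at different speeds. In A-HLTL, an LTL formula is evaluated along a trajectory, which is quantified existentially ($\mathsf E$) or universally ($\mathsf A$). One of their motivations is that dropping the next operator does not make HyperLTL insensitive to stuttering, whereas trajectories allow such specifications. This raises a question: *which* stutter-invariant specifications do trajectories provide?

For a single trace the answer is classical. By the theorems of Kamp, Schützenberger and their successors, LTL has the power of aperiodic automata, which cannot count modulo a number [5,13,19]. By the theorem of Peled and Wilke [17], the next operator is never needed for a stutter-invariant property.

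For two traces the picture changes. Consider programs that emit finitely many pulses on an output line, and let $\#\sigma$ be the number of pulses in trace $\sigma$. Compare the relations

$$R_{\rm eq}:\ \#\sigma=\#\sigma'\text{ and this number is even},\qquad\qquad R_{\rm par}:\ \#\sigma\equiv\#\sigma' \pmod 2 .$$

The first is definable with $\mathsf E$. We ask for a trajectory that shows two pulses of $\sigma$, then two of $\sigma'$, then two of $\sigma$, and so on. LTL can check this, since the pattern $(1122)^*$ is star-free. The second relation looks simpler, but no formula defines it. When $\sigma'$ is silent, nothing is left to keep the count for $\sigma$.

We prove that counting while only one trace moves is the sole obstacle. With fair trajectories, our results are as follows.

1. **A Kamp theorem.** A stutter-invariant relation is definable as $\mathsf E\psi$ if and only if it is accepted by a *tapewise aperiodic* automaton (Theorem 1).
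2. **A Peled–Wilke theorem.** Every stutter-invariant sentence can be effectively rewritten without the next operator, keeping its prefix and modality. The same holds when only finite Kripke structures are considered (Theorem 2).
3. **One spare variable.** At the level of sentences, one additional trace variable removes the aperiodicity restriction, without adding a quantifier alternation (Theorem 3). It is necessary in general (Proposition 2).
4. **Deciding definability.** For relations on terminating traces given by deterministic automata, definability has an intrinsic, decidable characterization (Theorem 4). For nondeterministic automata it is undecidable (Theorem 5).

The second result does not follow by applying [17] to the body of a sentence. The next operator lets a formula store information in the durations chosen by the trajectory. Our translation moves this information into the *order* of events, so it has to change the trajectory.

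**Organization.** Section 2 fixes notation and Section 3 introduces the automata. Section 4 gives the two constructions behind the main theorems. Section 5 treats the spare variable and Section 6 the decision problems. Related work and conclusions follow in Sections 7 and 8. The longer correctness proofs are in the appendix.

## 2 Preliminaries

Let $\Sigma=2^{\mathsf{AP}}$ for a finite set $\mathsf{AP}$, let $[n]=\{1,\dots,n\}$, and write $\Gamma^\infty=\Gamma^*\cup\Gamma^\omega$. A *trace* is a word in $\Sigma^\omega$. Sets of traces are always nonempty.

A *phase* of an infinite word is a maximal interval of positions carrying the same letter. The *phase word* $\mathrm{ph}(\sigma)$ lists one letter for each phase of $\sigma$. A trace is *terminating* if its phase word is finite. We write $\sigma\approx\sigma'$ if $\mathrm{ph}(\sigma)=\mathrm{ph}(\sigma')$, and $T\approx T'$ if the sets $T,T'$ have the same phase words. A relation on traces is *stutter-invariant* if it is closed under $\approx$ in each component. A sentence is stutter-invariant if it does not distinguish sets with $T\approx T'$.

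**A-HLTL.** A *trajectory* for $n$ traces is an infinite sequence $t$ of nonempty subsets of $[n]$. We require it to be *fair*: each $i$ occurs infinitely often. This is the convention of [3] and of the constructions in [1]. For $\bar\sigma=(\sigma_1,\dots,\sigma_n)$, the word $\bar\sigma\otimes t\in(\Sigma^n)^\omega$ has at position $k$ the letter

$$\big(\sigma_i(p_i^k)\big)_{i\in[n]},\qquad p_i^k=|\{j<k: i\in t(j)\}| .$$

A *body* $\psi$ is an LTL formula over $\Sigma^n$. We set

$$[\![\mathsf E\psi]\!]=\{\bar\sigma:\ \bar\sigma\otimes t\models\psi\text{ for some }t\},$$

and $[\![\mathsf A\psi]\!]$ is the complement of $[\![\mathsf E\neg\psi]\!]$. A relation of the form $[\![\mathsf E\psi]\!]$ is *$\mathsf E$-definable*. A sentence is a prefix $Q_1\pi_1\dots Q_n\pi_n$ of trace quantifiers followed by $\mathsf E\psi$ or $\mathsf A\psi$. It is *next-free* if $\bigcirc$ does not occur in it.

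For $w\in(\Sigma^n)^\omega$, the *track* $w_i$ is its $i$-th component. The phases of $w$ itself are called *blocks*. Thus every phase of a track is a union of consecutive blocks.

**Star-free languages.** Our Büchi automata accept a finite word by ending in a *final* state, and an infinite word by visiting *repeated* states infinitely often. An automaton is *aperiodic* if there is an $m$ such that, for all states $p,q$ and words $x$, some path from $p$ to $q$ reads $x^m$ if and only if some path from $p$ to $q$ reads $x^{m+1}$. We use the following facts, all of which are effective.

* **(F1)** A language in $\Gamma^\infty$ is star-free iff it is definable in $\mathrm{FO}[<]$ iff it is accepted by an aperiodic automaton. In $\Gamma^\omega$ these are the LTL languages [5]. A star-free language does not separate $ux^kv$ from $ux^{k+1}v$ for large $k$.
* **(F2)** An LTL language is closed under $\approx$ iff it has a next-free definition [17].
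* **(F3)** Let $M$ exceed the nesting depth of $\bigcirc$ in $\psi$. The truth of $\psi$ is unaffected if any number of finite blocks of length at least $M$ are given other finite lengths that are at least $M$ [15].
* **(F4)** If every word of a star-free language contains exactly $n$ letters from a subalphabet, then erasing these letters gives a star-free language.

For (F4), cut the runs of an aperiodic automaton at the $n$ letters. The resulting language is a finite union of concatenations of languages that are star-free by (F1).

**Lemma 1.** *If $\psi$ is next-free, then $\bar\sigma\in[\![\mathsf E\psi]\!]$ iff some $w\models\psi$ has $w_i\approx\sigma_i$ for all $i$. Hence next-free sentences are stutter-invariant.*

*Proof.* By fairness, track $i$ of $\bar\sigma\otimes t$ is equivalent to $\sigma_i$. Conversely, given $w$, go through its blocks in order. Let $J$ be the set of tracks that change at the end of the current block. Advance each trace in $J$ on its own to the last position of its phase, and then advance all of $J$ together. In addition, let traces that are in their last phase move at every step. This gives a fair $t$ with $\bar\sigma\otimes t\approx w$, and (F2) applies. ∎

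## 3 Tapewise Aperiodic Automata

### 3.1 Definition and Basic Properties

Let $\Delta_i=\Sigma\times\{i\}$ be the letters of *tape* $i$, and let $\Delta=\bigcup_{i\in[n]}\Delta_i$. For $z\in\Delta^\infty$, the projection $z|_i\in\Sigma^\infty$ is the content of tape $i$. A *stretch* of $z$ is a maximal factor whose letters lie on one tape. For $L\subseteq\Delta^\infty$, put

$$\mathrm{Rel}(L)=\{(z|_1,\dots,z|_n):z\in L\}.$$

An *$n$-tape automaton* $\mathcal A$ is a Büchi automaton over $\Delta$, and $\mathrm{Rel}(\mathcal A)$ is the relation of its language. The stutter-invariant relation *accepted* by $\mathcal A$ is

$$[\![\mathcal A]\!]=\{\bar\sigma:\ (\mathrm{ph}(\sigma_1),\dots,\mathrm{ph}(\sigma_n))\in\mathrm{Rel}(\mathcal A)\}.$$

We call $\mathcal A$ **tapewise aperiodic** if its restriction to $\Delta_i$ is aperiodic for each $i$. Nothing is required of words that mix tapes.

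To verify this property it suffices to find an $m$ such that, for all $x\in\Delta_i^+$, every path reading $x^m$ can be replaced by one reading $x^{m+1}$ with the same endpoints. The transition relations of $x^m,x^{m+1},\dots$ then form an increasing chain, which stabilizes within $|Q|^2$ steps, where $Q$ is the state set.

For states $p,q$ and a bound $K$, we consider the projection tuples of words with at most $K$ stretches:

* $\mathrm{Step}_K(p,q)$ collects those of words that label a path from $p$ to $q$;
* $\mathrm{Step}^+_K(p,q)$ requires in addition that the path visit a repeated state;
* $\mathrm{End}_K(p)$ collects those of finite or infinite words accepted from $p$.

**Lemma 2.** *If $\mathcal A$ is tapewise aperiodic, each of these sets is effectively a finite union of products $X_1\times\dots\times X_n$ of star-free languages.*

*Proof.* Cut the path between stretches. For $\mathrm{Step}^+_K$, also cut it at one repeated state. There are finitely many choices for the tapes of the pieces and the states at the cuts. Once these are fixed, the pieces vary independently, each over a language accepted by $\mathcal A$ restricted to one tape. These languages are star-free by (F1). Let $X_i$ be the concatenation of those belonging to tape $i$. ∎

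Fix terminating traces in all components of a relation $R$ except one. The phase words of the terminating traces that complete the tuple to a member of $R$ form a *section* of $R$.

**Corollary 1.** *If $\mathcal A$ is tapewise aperiodic, all sections of $[\![\mathcal A]\!]$ are star-free.*

*Proof.* If the fixed phase words have total length $\ell$, every interleaving has at most $2\ell+1$ stretches. Apply Lemma 2 to $\mathrm{End}_{2\ell+1}(p)$ for the initial states $p$, and intersect with the star-free set of finite phase words. ∎

### 3.2 Examples

*Stutter equivalence* is accepted by an automaton that reads $(a,1)(a,2)$ repeatedly, for arbitrary letters $a$. More generally, an automaton whose stretches have bounded length is tapewise aperiodic, whatever it counts. This covers $R_{\rm eq}$.

*Equal parity* is not accepted by any tapewise aperiodic automaton. For $\sigma'=0^\omega$, the section of $R_{\rm par}$ is $(0101)^*0$, which is not star-free.

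## 4 From Trajectories to Automata and Back

We use two constructions. The *slowing* construction turns any body into a tapewise aperiodic automaton that is equivalent to it on slow traces. The *signalling* construction turns any such automaton into a next-free body.

### 4.1 The Slowing Construction

The obvious normal form for a stutter-invariant relation is obtained by deleting repeated letters. The next example shows why we go in the opposite direction.

*Example 1.* Let $\sigma=(01)^k0^\omega$ and $\sigma'=0^\omega$, and let $\psi$ say that the first track lies in $(01\,011)^*0^\omega$. Moves of $\sigma'$ are invisible and can be used to prolong every second pulse of $\sigma$. So $\mathsf E\psi$ holds exactly for even $k$. By Corollary 1, no tapewise aperiodic automaton agrees with $\mathsf E\psi$ on these pairs.

**Slow traces and relaxed words.** Fix a body $\psi$, take $M$ from (F3), and let $N=nM$. A trace is *$N$-slow* if each of its phases has at least $N$ positions. A block is *long* if it has at least $M$ positions. A word $w\in(\Sigma^n)^\omega$ is *relaxed* if every phase of every track contains a long block. Define the stutter-invariant relation

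$$S_\psi=\{\bar\sigma:\ \text{some relaxed } w\models\psi\text{ has }w_i\approx\sigma_i\text{ for all }i\}.$$

**Lemma 3.** *On tuples of $N$-slow traces, $[\![\mathsf E\psi]\!]$ and $S_\psi$ coincide.*

A relaxed word can still have short blocks, but only between changes of different tracks. This is the source of tapewise aperiodicity.

**The automaton.** Let $\mathcal B$ be an aperiodic automaton over $\Sigma^n$ for $\psi$. The automaton $\mathcal A_\psi$ reads one phase at a time and guesses how long to wait before the next one. A state $(b,c,W,f)$ consists of:

* a state $b$ of $\mathcal B$;
* the vector $c\in(\Sigma\cup\{\bot\})^n$ of the letters last read on each tape;
* the set $W$ of tapes read since the last wait of length $M$;
* a bit $f$.

Initially, $b$ is initial, $c=\bot^n$, $W=\emptyset$ and $f=0$. A letter $(a,i)$ can be read only if $i\notin W$, and it has the following effect.

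1. Set $c_i:=a$ and choose a wait $\ell\in\{0,\dots,M\}$. The wait must be $0$ if $c$ still contains $\bot$.
2. Let $\mathcal B$ read $c^\ell$. Set $f:=1$ if it enters a repeated state on the way, and $f:=0$ otherwise.
3. Set $W:=\emptyset$ if $\ell=M$, and $W:=W\cup\{i\}$ otherwise.

A state is repeated if $f=1$. It is final if $c$ contains no $\bot$ and $\mathcal B$ accepts $c^\omega$ from $b$.

**Lemma 4.** *$\mathcal A_\psi$ is tapewise aperiodic and $[\![\mathcal A_\psi]\!]=S_\psi$.*

### 4.2 The Signalling Construction

It is not enough to write down the language of $\mathcal A_\psi$ in LTL, because it need not be star-free.

*Example 2.* Let $\psi$ demand finitely many rounds, each with the order: $\sigma$ rises, $\sigma'$ rises, $\sigma$ falls, $\sigma'$ falls. Let it also demand that the gaps between the two rises be alternately one step and more than one step, beginning with a short gap and ending with a longer one. On slow traces, $\mathsf E\psi$ defines $R_{\rm eq}$. When durations are forgotten, what remains is "an even number of identical rounds", which LTL cannot express.

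We therefore change the interleaving. While tapes alternate often, there is room to write down the state of the automaton by reordering letters. While they alternate rarely, Lemma 2 lets first-order logic compute the transitions itself.

**Signals.** Let $\mathcal A$ be tapewise aperiodic, with state set $Q$. Give the states distinct numbers $\kappa(q)\in\{n+1,\dots,n+|Q|\}$. A *signal for $q$* is a factor of a word over $\Delta$ whose sequence of tapes is

$$i\,i\,(j\,i)^{\kappa(q)}\,j\,j\qquad\text{for some }i\ne j .$$

It uses $\kappa(q)+2$ letters from each of the two tapes and places no condition on their contents. The last position of a signal for $q$ is a *checkpoint* with *label* $q$. Reading backwards from a checkpoint shows that its label is unique.

The checkpoints cut a word into *segments*, each ending at a checkpoint. If there are only finitely many checkpoints, a possibly empty *remainder* follows the last segment.

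**The language.** Put $C=n+|Q|+2$ and $K=2nC$. Let $q_1,q_2,\dots$ be the labels of the successive checkpoints of $z$. We put $z$ into $L_{\mathcal A}$ if there is an initial state $q_0$ such that:

1. for each $r\ge1$, the projections of the $r$-th segment form a tuple in $\mathrm{Step}_K(q_{r-1},q_r)$;
2. if there are exactly $r<\infty$ segments, the projections of the remainder form a tuple in $\mathrm{End}_K(q_r)$;
3. if there are infinitely many segments, infinitely many of the tuples in item 1 lie in $\mathrm{Step}^+_K(q_{r-1},q_r)$.

The following statement about rational relations does not mention hyperproperties, and holds over any alphabet.

**Proposition 1.** *If $\mathcal A$ is tapewise aperiodic, then $L_{\mathcal A}$ is effectively star-free and $\mathrm{Rel}(L_{\mathcal A})=\mathrm{Rel}(\mathcal A)$.*

**The body.** For $c\in\Sigma^n$, take the words of $L_{\mathcal A}$ in which each tape $i$ starts with $c_i$, and erase these $n$ first letters. Call the result $L_c$. The first letters are first-order definable and can be renamed to fresh letters, so $L_c$ is star-free by (F4).

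Call $w\in(\Sigma^n)^\omega$ *sequential* if at most one track changes at each step. Its *log* is the word over $\Delta$ that records $(a,i)$ whenever track $i$ changes to $a$. Consider the sequential words $w$ whose log lies in $L_{w(0)}$. This set is first-order definable, by relativizing quantifiers to the positions of changes. It is also closed under $\approx$. By (F1) and (F2), it is defined by a next-free body $\psi_{\mathcal A}$.

**Lemma 5.** $[\![\mathsf E\psi_{\mathcal A}]\!]=[\![\mathcal A]\!]$.

*Proof.* If $w\models\psi_{\mathcal A}$, then $\mathrm{ph}(w_i)$ is $w_i(0)$ followed by tape $i$ of the log. So the phase words of the tracks form a tuple in $\mathrm{Rel}(L_{\mathcal A})$.

Conversely, let $z\in L_{\mathcal A}$ interleave the phase words of $\bar\sigma$. Consecutive letters of each tape differ. Hence $z$ without its $n$ first letters is the log of a sequential $w$ that starts with those letters. This $w$ satisfies $\psi_{\mathcal A}$ and has $w_i\approx\sigma_i$. Lemma 1 and Proposition 1 complete the proof. ∎

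### 4.3 The Main Theorems

**Theorem 1.** *For a stutter-invariant relation $R\subseteq(\Sigma^\omega)^n$, the following are equivalent, with effective translations:*

* *(a) $R=[\![\mathsf E\psi]\!]$ for some body $\psi$;*
* *(b) $R=[\![\mathsf E\psi]\!]$ for some next-free body $\psi$;*
* *(c) $R=[\![\mathcal A]\!]$ for some tapewise aperiodic automaton $\mathcal A$.*

*Proof.* Assume (a). The relations $R$ and $S_\psi$ are stutter-invariant and agree on $N$-slow tuples by Lemma 3. Every tuple is equivalent to an $N$-slow one, so $R=S_\psi$, and Lemma 4 gives (c). Lemma 5 gives (c)⇒(b), and (b)⇒(a) is trivial. ∎

The body of a stutter-invariant *sentence* need not define a stutter-invariant relation. The constructions apply nevertheless.

**Theorem 2.** *From an A-HLTL sentence $\varphi$ one can compute a number $N$ and a next-free sentence $\varphi^\flat$, with the same prefix and modality, that agrees with $\varphi$ on all sets of $N$-slow traces. Consequently:*

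1. *$\varphi$ is stutter-invariant iff it is equivalent to $\varphi^\flat$;*
2. *$\varphi$ agrees on any two finite Kripke structures with $\approx$-equivalent trace sets iff it agrees with $\varphi^\flat$ on all finite Kripke structures.*

*Proof.* Replace $\mathsf E\psi$ by $\mathsf E\psi^\flat$, where $\psi^\flat$ is the body obtained by signalling from $\mathcal A_\psi$. Replace $\mathsf A\psi$ by $\mathsf A\neg(\neg\psi)^\flat$. By Lemmas 3–5, the old and new formulas agree on $N$-slow tuples. Hence the sentences agree on sets of $N$-slow traces.

Let $T^N$ arise from $T$ by repeating every letter $N$ times. If $\varphi$ is invariant, then

$$T\models\varphi\iff T^N\models\varphi\iff T^N\models\varphi^\flat\iff T\models\varphi^\flat,$$

where the last step is Lemma 1. The converse also follows from Lemma 1. For item 2, note that if $T$ is the trace set of a finite Kripke structure, then so is $T^N$: replace each state by a chain of $N$ copies. ∎

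## 5 One Spare Trace Variable

A sentence can quantify an extra trace whose only job is to move. For a relation $R$ and a prefix $\bar Q=Q_1\pi_1\dots Q_n\pi_n$, let $\bar Q.R$ be the hyperproperty obtained by quantifying the components of $R$ over the given set of traces.

**Theorem 3.** *Let $\mathcal A$ be any $n$-tape automaton, $\bar Q$ any prefix of length $n$, and $Q_0\in\{\exists,\forall\}$. One can compute a next-free body $\psi$ such that $\bar Q\,Q_0\pi_0.\,\mathsf E\psi$ defines $\bar Q.[\![\mathcal A]\!]$.*

*Proof.* Write $|\sigma|\in\mathbb N\cup\{\infty\}$ for the number of phases of $\sigma$, and add a tape $0$.

The automaton $\mathcal A'$ simulates $\mathcal A$ with a credit that is initially $0$. Each simulated transition costs one unit. Reading a letter of tape $0$ sets the credit to $n$. The repeated states are those just entered by a simulated transition into a repeated state of $\mathcal A$. Final states are inherited from $\mathcal A$. From a final state, a letter of tape $0$ may also lead to a final and repeated sink, which reads only tape $0$. Then

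$$[\![\mathcal A']\!]=\Big\{(\bar\sigma,\sigma_0):\ \bar\sigma\in[\![\mathcal A]\!]\ \text{ and }\ \sum_{i\ge1}|\sigma_i|\le n\,|\sigma_0|\Big\}.$$

Stretches on tapes $1,\dots,n$ have length at most $n$, and all nonempty words on tape $0$ have the same transition relation. So $\mathcal A'$ is tapewise aperiodic.

Let $\bar\sigma$ be a tuple from $T$. A component of $\bar\sigma$ with the most phases lies in $T$ and satisfies the inequality when used as $\sigma_0$. Thus $\bar\sigma\in[\![\mathcal A]\!]$ iff $(\bar\sigma,\sigma_0)\in[\![\mathcal A']\!]$ for some $\sigma_0\in T$. Theorem 1 settles the case $Q_0=\exists$.

For $Q_0=\forall$, take the disjoint union of $\mathcal A'$ with an automaton for "$|\sigma_0|<|\sigma_i|$ for some $i$". This automaton guesses $i$ and reads tapes $0$ and $i$ alternately. It then reads one extra letter of tape $i$ and enters an accepting sink that reads tapes $1,\dots,n$. It is tapewise aperiodic, because stretches outside the sink are bounded.

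If $\bar\sigma\in[\![\mathcal A]\!]$, the union accepts for every $\sigma_0$. Otherwise, it rejects when $\sigma_0$ is a component with the most phases. Apply Theorem 1 again. ∎

Choosing $Q_0=Q_n$ adds no alternation. The result extends to automata that read the traces themselves instead of their phase words.

**Corollary 2.** *A hyperproperty is definable by a next-free $\mathsf E$-sentence iff it is stutter-invariant and has the form $\bar Q.\mathrm{Rel}(\mathcal A)$ for a nondeterministic multi-tape Büchi automaton $\mathcal A$.*

*Proof.* From left to right, use Lemma 1 and Theorem 1, and let the automaton skip repeated letters on each tape.

For the converse, let $\natural\sigma$ be $\mathrm{ph}(\sigma)$, padded with its last letter if it is finite. By invariance we may replace every trace $\sigma$ by $\natural\sigma$. Consider the words accepted by $\mathcal A$ in which all tapes are infinite. On any of the tapes, allow an infinite suffix that repeats the preceding letter to be marked as padding. The marked words form a regular language, and so do the words obtained by erasing the padding. An automaton $\mathcal A_1$ for the latter satisfies

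$$\bar\sigma\in[\![\mathcal A_1]\!]\iff(\natural\sigma_1,\dots,\natural\sigma_n)\in\mathrm{Rel}(\mathcal A).$$

Apply Theorem 3 to $\mathcal A_1$. ∎

An automaton can guess a trajectory while checking an $\omega$-regular body. So replacing LTL bodies by $\omega$-regular ones yields no new stutter-invariant hyperproperties; the case of $\mathsf A$ follows by negation. In particular, for each stutter-invariant $\omega$-regular language $L$, the property "all traces lie in $L$" has a next-free definition $\forall\pi\forall\pi'.\mathsf E\psi$.

**Proposition 2.** *For every $n\geq 1$, there is an $n$-tape automaton $\mathcal A$ such that no A-HLTL sentence with prefix $\exists^n$ defines $\exists^n.[\![\mathcal A]\!]$.*

*Proof.* Take distinct letters $a,b,c,d_2,\dots,d_n$. The hyperproperty asks for the traces $d_2^\omega,\dots,d_n^\omega$ and for a trace equivalent to $(ab)^kc^\omega$ with $k$ even. Suppose a sentence with prefix $\exists^n$ defines it. By Theorem 2 we may take the sentence to be next-free.

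Let $T_k=\{(ab)^kc^\omega,d_2^\omega,\dots,d_n^\omega\}$. For even $k$, a witnessing tuple must use all $n$ traces, because no proper subset of $T_k$ is a model. Some assignment of these traces to the variables works for infinitely many $k$. The corresponding section is star-free by Lemma 1, Theorem 1 and Corollary 1; for $\mathsf A$, take complements. By (F1), the assignment then works for all large $k$, including odd ones. This is a contradiction. ∎

## 6 Decidability and Undecidability of Definability

Theorem 1 asks for *some* tapewise aperiodic automaton. We now ask whether a given relation has one.

A *deterministic* $n$-tape automaton reads finite words, each followed by an endmarker $\dashv$. It has one initial state. Each state reads from one prescribed tape and has at most one transition per letter. Equivalence of such automata is decidable, by a theorem of Harju and Karhumäki [12].

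**Theorem 4.** *Let $R$ consist of the tuples of terminating traces whose phase words are accepted by a given deterministic automaton. Then $R$ is $\mathsf E$-definable iff all its sections are star-free. This condition is decidable.*

*Proof.* We may assume that the automaton accepts only tuples of endmarked phase words, and that all its states are reachable. Let $R_p$ be the set of tuples accepted from state $p$. If $p$ moves to $q$ on $(a,i)$, determinism gives $R_q=(a,i)^{-1}R_p$. Here the right-hand side takes the tuples of $R_p$ whose $i$-th word starts with $a$, and removes that letter.

Merge all states with equal $R_p$, using [12], and call the result $\mathcal D$. Along a path of $\mathcal D$ from $p$ to $q$ with label $z$, we have $R_q=z^{-1}R_p$. Hence $\mathcal D$ accepts the same relation. It is deterministic as a word automaton, although a state may now read several tapes. We show that the following are equivalent:

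* (i) $R$ is $\mathsf E$-definable;
* (ii) all sections of $R$ are star-free;
* (iii) $\mathcal D$ is tapewise aperiodic.

Condition (iii) can be checked in the finite transition monoid of $\mathcal D$.

(i)⇒(ii) follows from Theorem 1 and Corollary 1.

For (ii)⇒(iii), suppose that (iii) fails. Since $\mathcal D$ is deterministic as a word automaton, there are a state $p$, a word $x$ on one tape and $k\geq 2$ with $p\cdot x^k=p$ and $p\cdot x\neq p$. Choose a word $z$ leading to $p$, and a tuple $\bar y$ in exactly one of $R_p$ and $R_{p\cdot x}$. Let $\tau_j$ consist of the projections of $zx^j$, followed componentwise by $\bar y$. Whenever $k$ divides $j$, exactly one of $\tau_j$ and $\tau_{j+1}$ is accepted. These tuples differ only in the exponent of $x$ on one tape. By (F1), the corresponding section is not star-free.

For (iii)⇒(i), apply Proposition 1 to $\mathcal D$ and erase the $n$ endmarkers by (F4). The resulting star-free language has an aperiodic automaton, which in particular is tapewise aperiodic. Theorem 1 applies. ∎

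Without determinism, star-free sections do not imply definability (Appendix A.4), and decidability is lost.

**Theorem 5.**

1. *It is undecidable whether $[\![\mathcal A]\!]$ is $\mathsf E$-definable, even for two-tape automata $\mathcal A$ that accept only finite words.*
2. *Deciding whether an A-HLTL sentence is stutter-invariant is $\Pi^1_1$-hard.*

*Proof.* (1) It is undecidable whether a rational relation $U\subseteq\Gamma^*\times\Gamma^*$ contains all pairs [9]. Take fresh letters $s,a,b,\#$, and let $e(x)$ insert $s$ after each letter of $x$. Let $\mathcal A$ accept the pairs

$$\big(e(x)\,\#\,(ab)^k,\ e(y)\,\#\big)\qquad\text{such that }(x,y)\in U\text{ or }k\text{ is even.}$$

If $U$ contains all pairs, this relation is a product of two star-free languages, so it is definable by Theorem 1. Suppose instead that $(x,y)\notin U$. The section at $e(y)\#$ contains $e(x)\#(ab)^k$ exactly for even $k$. It is not star-free, so the relation is not definable.

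(2) Given a HyperLTL sentence $\bar Q.\psi$ and a fresh proposition $p$, let

$$\varphi=\bar Q.\,\mathsf E\Big(\psi\wedge\bigwedge_i\Box\,(p_{\pi_i}\leftrightarrow\bigcirc\neg p_{\pi_i})\Big).$$

The added conjunct forces lock step, so $\varphi$ is satisfiable iff $\bar Q.\psi$ is, as observed in [3]. Doubling every letter of any set of traces makes the conjunct fail for all tuples and trajectories. Hence $\varphi$ is stutter-invariant iff it is unsatisfiable. HyperLTL satisfiability is $\Sigma^1_1$-hard [10]. ∎

By Theorem 2, next-free sentences are therefore an effective syntax for an undecidable class of sentences.

## 7 Related Work

A-HLTL, trajectories and the view of a trace as a sequence of phases come from [1]. The closest work is that of Bozzelli, Peron and Sánchez [3]. They translate A-HLTL into the asynchronous automata of Gutsfeld, Müller-Olm and Ohrem [11], using nondeterministic ones for $\mathsf E$. They also show that A-HLTL cannot express synchronicity of a proposition, so the converse translation does not exist. One of their separations uses trajectories and the next operator to count, in the spirit of Example 1. Theorem 1 turns their inclusion into an exact characterization for stutter-invariant relations, and Corollary 2 gives the converse for stutter-invariant hyperproperties.

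Other recent work on A-HLTL concerns verification by games [2] and the complexity of model checking and satisfiability [18]. The semantics in [18] does not require fairness, whereas our statements do.

Finkbeiner and Zimmermann [8] proved a Kamp theorem for synchronous HyperLTL, in terms of a fragment of first-order logic. Kontinen and Sandström [14] study independent stuttering of traces under team semantics, where they show that next-free formulas are invariant.

Describing a rational relation by a language of interleavings is standard. Figueira and Libkin [6] and Löding and Winter [16] study restrictions on the order in which tapes are read. Filiot, Gauwin and Lhote [7] study first-order definability of rational functions, where the logic speaks about the input word. Proposition 1 instead lets the logic see the interleaving, which may be chosen freely. We know of no earlier statement of it.

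Writing automaton states at spaced checkpoints is an idea of Thomas [20], who used it to show that one existential set quantifier suffices for regular languages. Here no set quantifier is available, and segments have unbounded length. The freedom to reorder letters and Lemma 2 deal with these two difficulties.

## 8 Conclusion

For stutter-invariant relations and fair trajectories, $\mathsf E$ has exactly the power of multi-tape automata that do not count while a single tape is read. This makes the next operator dispensable in stutter-invariant sentences, and one more trace variable lifts the restriction on counting.

We have not tried to optimize the size of the translations. It remains open whether Theorem 4 extends to non-terminating traces, and whether the $\mathsf E$-definable relations that are sensitive to stuttering have a similar description.

## A Full Proofs

### A.1 Proof of Lemma 3

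Let all $\sigma_i$ be $N$-slow.

**(⇒)** Let $w=\bar\sigma\otimes t$ satisfy $\psi$. Then $w_i\approx\sigma_i$, and each track is $N$-slow. Consider the first $N$ positions of a phase of some track. Every other track changes at most once in this window, since two changes would enclose a phase shorter than $N$. So the window meets at most $n$ blocks, and one of them has at least $N/n=M$ positions. That block lies inside the phase. Hence $w$ is relaxed.

**(⇐)** Let $w\models\psi$ be relaxed, with $w_i\approx\sigma_i$. By (F3) we may assume that its finite blocks have length at most $M$. We lengthen some long blocks and choose sets $P_i$ of positions such that:

1. $P_i$ contains the first position of every phase of track $i$;
2. in each phase of track $i$, the number of positions in $P_i$ is the length of the corresponding phase of $\sigma_i$, finite or infinite;
3. every position belongs to some $P_i$.

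Start by putting into $P_i$ the first block of each finite phase of $w_i$, and all of the infinite phase if there is one. Condition 1 holds. Condition 3 holds because every block is the first block of a phase of some track.

A finite phase of track $i$ now has at most $M\le N$ positions in $P_i$. It therefore falls short of condition 2 by some number $r\geq0$. Choose a long block inside this phase, append $r$ positions to that block, and put them into $P_i$ only. Do this for all finite phases of all tracks.

Each block is chosen at most $n$ times, so it stays finite. The resulting word $w'$ satisfies conditions 1–3, and $w'\models\psi$ by (F3).

Set $t(k)=\{i:k+1\in P_i\}$. These sets are nonempty by condition 3, and $t$ is fair by condition 2. The pointer of trace $i$ at time $k$ is $|P_i\cap[0,k]|-1$. By conditions 1 and 2, it lies in the $h$-th phase of $\sigma_i$ whenever $k$ lies in the $h$-th phase of $w'_i$. Thus $\bar\sigma\otimes t=w'$. ∎

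### A.2 Proof of Lemma 4

**Soundness.** Take an accepting run of $\mathcal A_\psi$ on an interleaving $z$ of the phase words of $\bar\sigma$. Let $c^{(k)}$ and $\ell_k$ be the vector and the wait at letter $k$. Let $w$ be the concatenation of the words $(c^{(k)})^{\ell_k}$. If $z$ is finite, append the last vector forever. The acceptance conditions say that $\mathcal B$ accepts $w$.

Because of the set $W$, a wait of length $M$ occurs between any two successive letters of one tape. So each letter of tape $i$ that has a successor yields a phase of $w_i$ containing a long block. The same is true for the last letter of a tape: either $w$ is eventually constant, or $z$ is infinite and there are infinitely many waits of length $M$. Hence $w$ is relaxed and $w_i\approx\sigma_i$.

**Completeness.** Let $w\models\psi$ be relaxed, with $w_i\approx\sigma_i$. By (F3), assume that its finite blocks have length at most $M$. For each block in turn, list the letters $(a,i)$ of the tracks that start a phase there. Use wait $0$ for all of them except the last, which waits for the length of the block, or for $M$ if the block is infinite.

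Every finite phase contains a block of length $M$, so the condition on $W$ is respected. An accepting run of $\mathcal B$ on $w$ gives an accepting run of $\mathcal A_\psi$.

**Tapewise aperiodicity.** Let $m\geq1$ be the aperiodicity constant of $\mathcal B$. Consider a path reading $x^{m+2}$, where $x\in\Delta_i^+$. Every letter except the last is followed by a letter of the same tape, so its wait is $M$.

After each of the first $m+1$ copies of $x$, we therefore have $W=\emptyset$ and the same vector $c$. Each of the $m$ middle copies makes $\mathcal B$ read the same word $y$. Replace this path of $\mathcal B$ on $y^m$ by one on $y^{m+1}$ with the same endpoints. Only the bit $f$ at the end of the middle part can change, and it does not influence later transitions. We obtain a path on $x^{m+3}$ with the original endpoints. ∎

### A.3 Proof of Proposition 1

**Star-freeness.** There are finitely many signal patterns, so checkpoints and their labels are first-order definable. By Lemma 2, each condition on the projections of a segment or remainder is a positive Boolean combination of star-free conditions on single tapes. Each of these is expressed by relativizing a first-order sentence to the positions of that tape within the interval. "Infinitely many segments" is first-order as well. Now use (F1).

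**$\mathrm{Rel}(L_{\mathcal A})\subseteq\mathrm{Rel}(\mathcal A)$.** Let $z\in L_{\mathcal A}$. Replace each segment, and the remainder if there is one, by a word that witnesses its membership in $\mathrm{Step}_K$ or $\mathrm{End}_K$. Use a witness for $\mathrm{Step}_K^+$ whenever one exists. No projection changes, and the witnessing paths concatenate to an accepting run of $\mathcal A$.

**$\mathrm{Rel}(\mathcal A)\subseteq\mathrm{Rel}(L_{\mathcal A})$.** Fix an accepting run on a word $z$, starting in $q_0$. Cut $z$ after its $K$-th, $2K$-th, … stretch, as long as that stretch exists and is finite. This gives finite pieces $y_1,y_2,\dots$ with exactly $K$ stretches each. If there are finitely many pieces, they are followed by a rest with at most $K$ stretches, in which at most one tape is infinite. Let $q_r$ be the state after $y_r$.

In $y_r$, some tape $i$ has at least $K/n\ge C$ stretches. Adjacent stretches lie on different tapes, so the other tapes together have at least $K/2=nC$ stretches. Hence some tape $j\neq i$ also has at least $C$ stretches.

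Reserve the last $\kappa(q_r)+2\le C$ letters of tapes $i$ and $j$ in $y_r$. Rewrite $y_r$ as follows. First list all unreserved letters, tape by tape; we call this a *sorted part*. Then list the reserved letters as a signal for $q_r$; we call this signal *planted*. Rewrite the rest as one sorted part, with the infinite tape last if there is one. The resulting word $z'$ has the same projections as $z$, piece by piece.

We claim that $z'$ contains no signals other than the planted ones. Call a stretch *single* if it has one letter. In any signal for $q$, the $2\kappa(q)>n$ middle letters form a maximal sequence of consecutive single stretches, because they are flanked by doubled letters. This sequence determines the signal.

Now every single stretch of $z'$ lies either in the middle of a planted signal or in a sorted part. A sorted part has at most $n$ stretches, and it is separated from all other single stretches by the doubled letters of planted signals. So every maximal sequence of more than $n$ single stretches is the middle of a planted signal. This proves the claim.

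The segments of $z'$ are therefore exactly the rewritten pieces, with labels $q_1,q_2,\dots$, and its remainder is the rewritten rest. The original run witnesses the three conditions that define $L_{\mathcal A}$. Hence $z'\in L_{\mathcal A}$. ∎

### A.4 Star-Free Sections Do Not Suffice in General

Let $Y=\{cs,ds\}^*$, and write $\|y\|=|y|/2$ for $y\in Y$. Consider the rational relation of phase words

$$R=\big\{\big((ab)^k\#x,\ \#y\big):\ x,y\in Y,\ \text{and } k>\|y\|\text{ or }(x=y\text{ and }k\text{ is even})\big\}.$$

Fixing the first component gives a finite section. Fixing the second gives the union of a finite set with $(ab)^{\|y\|+1}(ab)^*\#Y$. So all sections are star-free.

Suppose that a tapewise aperiodic automaton with constant $m\geq1$ accepts the corresponding relation on traces. For even $k$ and each of the $2^k$ words $y$ with $\|y\|=k$, fix an accepting path for $((ab)^k\#y,\#y)$. This path cannot read $(ab)^{m+1}$ within one stretch. Otherwise we could shorten that factor to $(ab)^m$ and accept a pair with odd exponent $k-1\le\|y\|$.

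Hence, when the path reads $\#$ on tape 1, it has consumed at least $\lfloor k/(m+1)\rfloor$ letters of tape 2. At that moment there are only $o(2^k)$ possibilities for the state together with the unread part of tape 2. For large $k$, two words $y\ne y'$ share both.

The first part of the path for $y$, followed by the second part of the path for $y'$, accepts $((ab)^k\#y',\#y)$, which is not in $R$. By Theorem 1, the relation is not $\mathsf E$-definable. ∎
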